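\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cls}{\langle\mathrm{cls}\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Attention with Trained Embeddings Can Provably Ignore Important Tokens:\\ A $\chi^2$ Rule and a Sharp Sink Threshold}
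\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Shevchenko, Oymak and Mondelli proved that one gradient step on the token embeddings, followed by gradient flow on the $\cls$ embedding, makes softmax attention select the important tokens. They assume that each sequence has one token that determines its label. We show that the guarantee does not extend to tokens that are only correlated with the label, and we find the law that replaces it. First, under their conditions on the step size and the dimension, swapping two labels can turn attention away from every keyword. Then, we determine the outcome of their algorithm, at every scale of the step size $\eta_0$, on sequences of length $T\to\infty$ drawn from a symmetric bag-of-words model with $K$ weakly informative tokens. A phase transition occurs at $\eta_0=4KT$. Below it, attention keeps the tokens whose $\chi^2$ statistic exceeds a threshold, and it may discard those that the embeddings rank as most important. Above it, every informative token receives the same share $4T/\eta_0$, and the irrelevant tokens become an attention sink that absorbs the rest. At the step size of the original theorem, the share of the sink tends to one. Correct selection holds for all such models exactly when $\eta_0/(4T)$ is asymptotically between $K-2$ and $K$, so no step size chosen without knowledge of $K$ can guarantee it.
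\end{abstract}

\section{Introduction}

Attention weights are often read as a measure of how much each token matters for a prediction. Theoretical support for this reading comes from results on implicit bias, which show that gradient methods drive attention towards a max-margin selection of tokens \cite{tarzanagh,vasudeva}. These results take the embeddings as given. Wu, Shevchenko, Oymak and Mondelli \cite{wu} brought the training of the embeddings into the analysis. For a sequence $X=[x_1,\dots,x_T]$, they consider the model
\begin{equation}\label{eq:f}
f(X;p,E)=\frac{\sum_{i=1}^T\exp(p^\top E_{x_i})\,E_{x_i}^\top v}{\sum_{i=1}^T\exp(p^\top E_{x_i})},
\end{equation}
with token embeddings $E_s$, a $\cls$ embedding $p$ and a fixed output vector $v$. They show that one gradient step of size $\eta_0$ records in $E_s^\top v$ the signed frequency $\alpha_s$ of the token $s$, which is their measure of importance. They also show that training $p$ afterwards selects the important tokens.

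The second result is proved for datasets in which one token per sequence determines the label. In text, and in the synthetic data of \cite{wu}, a sequence contains many informative tokens and each of them occurs with both labels. This leads to the following questions:
\begin{quote}\centering
\emph{Does the selection guarantee extend to tokens that are only correlated with the label?}

\emph{If it does not, which statistic of a token decides how much attention it receives?}
\end{quote}

We answer both for the model, the initialization and the algorithm of \cite{wu}. The reason for the change in behavior is that a token seen with both labels has a finite optimal contribution to the output. The first step fixes its value $E_s^\top v$, so it can use only a limited amount of attention. Since the attention weights sum to one, a shortage forces the informative tokens to compete, and a surplus has to go to the irrelevant ones. Our contributions are as follows.

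\begin{itemize}
\item Under the conditions of \cite{wu} on the step size and the dimension, swapping two of the $n$ labels can keep $p$ bounded and bring the attention on every keyword below $1/(2nT)$ (Proposition \ref{prop:swap}).

\item On bag-of-words data with $K$ weakly informative tokens, we compute the attention reached by gradient flow. Let $\eta_0/(4T)\to\kappa$. For $0<\kappa<K$, the share of the token $s$ is proportional to $(1-\mu/\chi_s)_+$, where $\chi_s$ is its $\chi^2$ statistic and $\mu$ is a threshold. For $\kappa\ge K$, each informative token has share $1/\kappa$ and the irrelevant tokens have total share $1-K/\kappa$ (Theorem \ref{thm:main}). In the first phase we also prove that $p$ converges in direction to the max-margin solution for the $\chi^2$ selection, unless a token lies exactly at the threshold (Theorem \ref{thm:margin}).

\item Selection is correct for all such distributions if and only if $K-2\le\kappa\le K$ (Corollary \ref{cor:range}). Moreover, there are two distributions with the same token frequencies such that every step size fails almost completely on one of them (Corollary \ref{cor:lower}).
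\end{itemize}

\section{Related work}

\paragraph{Implicit bias and token selection.}
Max-margin token selection was introduced in \cite{tarzanagh}, building on the analysis of logistic regression in \cite{soudry}. Conditions for global convergence are given in \cite{vasudeva}, and a decomposition into a max-margin part and a bounded part appears in \cite{li} for next-token prediction. Under label noise, attention can fit mislabeled sequences through their own noise tokens \cite{magen,sakamoto}. Our data cannot be interpolated, and attention moves to irrelevant tokens in all sequences, including the correctly labeled ones. The closest work is \cite{wu}, whose result we state in Section \ref{sec:setup}.

\paragraph{Embeddings and attention dynamics.}
The works \cite{sun,snell} relate attention scores to the association between words and labels, and \cite{yao} describes the token statistics captured by embeddings early in training. The detection of sparse informative tokens is analyzed in \cite{barnfield}. When the values are trained too, gradient flow favors low-entropy attention \cite{varre}, and the sharpness of attention depends on the relative learning rates of the scores and the values \cite{vashisht}. The latter finding agrees qualitatively with our dependence on $\eta_0$. To our knowledge, the $\chi^2$ rule and the threshold $4KT$ have not been obtained before.

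\paragraph{Attention sinks.}
Trained transformers place much of their attention on uninformative tokens \cite{xiao}. A known explanation is that tokens with small values allow a head to suppress its output \cite{bondarenko}. The formation of sinks in a copying task is studied in \cite{guo}, and \cite{ranmilo} proves that they are necessary when a head must output zero in the absence of a trigger. In our setting a sink calibrates an ordinary classifier, and we determine when it appears and how much attention it takes.

\paragraph{Feature selection.}
The $\chi^2$ statistic is a standard criterion for selecting words \cite{yang}, and inverse-frequency weights are standard for pooling them \cite{jones,arora}. Our limiting problem is a logistic version of Breiman's non-negative garrote \cite{breiman} with univariate initial estimates, as in the uniLasso of \cite{chatterjee}. The shrinkage factor $(1-\mu/\chi_s)_+$ is known for those estimators under orthogonal designs \cite[Section 6]{chatterjee}. Explicitly regularized attention-type layers have also been related to the lasso \cite{axiotis}. We show that the unregularized, non-convex dynamics of \cite{wu} reach the garrote solution, with the step size acting as the budget.

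\section{Problem setup}\label{sec:setup}

\paragraph{Architecture.}
The dataset consists of $n$ sequences of length $T$ over a vocabulary $\cS$, with labels $y\in\{-1,1\}$. We write $\hE$ for the average over the dataset and $c_s(X)$ for the number of occurrences of $s$ in $X$. The \emph{attention share} of $s$ is
\[
q_s(X;p)=\frac{c_s(X)\exp(p^\top E_s)}{\sum_{s'}c_{s'}(X)\exp(p^\top E_{s'})},
\]
so that \eqref{eq:f} reads $f=\sum_s q_sE_s^\top v$.

\paragraph{Optimization problem.}
We use the procedure of \cite{wu}. The unit vector $v\in\R^d$ is fixed, the loss is $\cL(E,p)=\hE\log(1+e^{-yf(X;p,E)})$, and the initial vectors $E_s^0,p^0$ are independent $\mathcal N(0,I/d)$. After the step
\[
E_s^1=E_s^0-\eta_0\nabla_{E_s}\cL(E^0,p^0),\qquad p^1=p^0-\eta_0\nabla_p\cL(E^0,p^0),
\]
the token embeddings are frozen, and $p_t$ solves $\dot p_t=-\nabla_p\cL(E^1,p_t)$ starting from $p^1$.

\paragraph{Empirical statistics and the known guarantee.}
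Two measures of importance appear in \cite{wu}. Their theory uses the average signed frequency $\alpha_s$, and their experiments use the posterior difference $\rho_s$:
\[
\alpha_s=\frac{\hE[y\,c_s(X)]}{T},\qquad \rho_s=\frac{\hE[y\,c_s(X)]}{\hE[c_s(X)]}.
\]
Their selection theorem \cite[Theorem 4.3]{wu} assumes that each sequence contains exactly one token that occurs with only one label, and that all other tokens have $\alpha_s=0$. It also requires
\begin{equation}\label{eq:their}
\eta_0\ge4n^2T^2,\qquad d\ge\max\Big\{256,\ \big(2\log\tfrac{|\cS|^2}{\delta}\big)^2,\ (88\eta_0^2+111\eta_0+2)^8,\ |\cS|+3\Big\}.
\end{equation}
Then, with probability at least $1-\delta$, $\|p_t\|\to\infty$, and the limiting direction, if it exists, selects all the label-determining tokens and has maximal margin for its selection. Here a direction $p$ selects the tokens of a sequence that maximize $p^\top E_s^1$. Our proofs do not use this theorem.

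\paragraph{Data model.}
Our main results concern the following distributions.

\begin{assumption}\label{asm:data}
A \emph{source} consists of a fixed vocabulary $\cS$, a probability vector $\pi$ with positive entries and a vector $r\in\R^{\cS}$. The \emph{relevant} tokens $\cR=\{s:r_s\ne0\}$ come in pairs $\{s,\bar s\}$ with $\pi_{\bar s}=\pi_s$ and $r_{\bar s}=-r_s$. There are $K=|\cR|\ge2$ of them, and at least one token is \emph{irrelevant}, i.e., has $r_s=0$. The dataset has $n/2$ sequences of each label, and all tokens are drawn independently with
\[
\mathbb P(s\mid y)=\pi_s\big(1+y\,r_s/\sqrt T\big).
\]
\end{assumption}

This is the multi-level model of \cite[Section 5]{wu}, with arbitrary token frequencies and with posterior differences of order $T^{-1/2}$. At that scale the Bayes error has a limit in $(0,1/2)$. As $n,T\to\infty$, we have $\sqrt T\alpha_s\to\pi_sr_s$ and $\sqrt T\rho_s\to r_s$ in probability. Our results depend on the source only through
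\[
\chi_s:=\pi_sr_s^2=\lim T\alpha_s\rho_s .
\]
Note that $nT\alpha_s\rho_s$ is the contribution of $s$ to Pearson's $\chi^2$ statistic for the table of token counts by label.

\begin{assumption}\label{asm:scale}
As $T\to\infty$, the parameters $n$, $d$ and $\eta_0>0$ satisfy
\[
T\le n\le e^{o(T)},\qquad d\ge T^2(\eta_0+\eta_0^{-1})^2,\qquad \frac{\eta_0}{4T}\to\kappa\in[0,\infty].
\]
If $\kappa=0$, we also require that a single pair attains $\max_s\chi_s$.
\end{assumption}

Every sequence of step sizes has a subsequence along which $\kappa$ exists. The conditions \eqref{eq:their} imply our condition on $d$ and give $\kappa=\infty$.

\section{Main theoretical results}\label{sec:main}

Section \ref{sec:swap} gives a finite example that is two labels away from the setting of \cite{wu}. Section \ref{sec:chi} characterizes the outcome of training under Assumption \ref{asm:data}, and Section \ref{sec:lower} derives the limits of the selection guarantee.

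\subsection{Two swapped labels can turn attention away from every keyword}\label{sec:swap}

\begin{proposition}\label{prop:swap}
Suppose that the two classes have equal size, and that each sequence consists of one keyword and $T-1\ge1$ copies of a filler token $o$. Suppose that each keyword $s$ occurs in $n_s^+\ge1$ positive and $n_s^-\ge1$ negative sequences, with $n_s^+\ne n_s^-$. Let $\eta_0\ge4n^2T^2$. Then, with probability at least $1-\eta_0^7/d$, the flow $p_t$ converges to a finite vector and, for every keyword $s$ and every sequence $X$ containing it,
\begin{equation}\label{eq:logmean}
\lim_{t\to\infty}q_s(X;p_t)=(1+\epsilon_s)\,\frac{2nT}{\eta_0}\cdot\frac{\log n_s^+-\log n_s^-}{n_s^+-n_s^-}<\frac1{2nT},\qquad|\epsilon_s|\le\frac1{\eta_0}.
\end{equation}
\end{proposition}

For instance, take $n\ge6$, with the keyword ``good'' in all positive sequences and ``bad'' in all negative ones. The theorem of \cite{wu} applies to this dataset. After swapping the labels of one sequence of each kind, Proposition \ref{prop:swap} applies instead. Both keywords still predict the label with accuracy $1-2/n$, and both end up far below the uniform weight $1/T$. The proof is in Appendix \ref{app:swap}.

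Averaged over the whole dataset, the share of $s$ in \eqref{eq:logmean} is $(1+\epsilon_s)\frac{4T}{\eta_0}\frac{\artanh\rho_s}{\rho_s}$. A weakly informative keyword therefore takes about $4T/\eta_0$ of the attention, whatever its frequency. The same quantity governs sequences with many informative tokens, as we show next.

\subsection{Gradient flow on $p$ thresholds the $\chi^2$ statistic}\label{sec:chi}

\paragraph{The limiting problem.}
Let $\cQ$ be the probability simplex on $\cS$. For independent standard Gaussians $G_s$, define the convex function
\begin{equation}\label{eq:F}
F(Q)=\E\,h\Big(\sum_sQ_s(\chi_s+\sqrt{\chi_s}\,G_s)\Big),\qquad h(x)=\frac{\log(1+e^{-2\kappa x})-\log2}{2\kappa}.
\end{equation}
We take $h(x)=-x/2$ for $\kappa=0$ and $h(x)=\max\{-x,0\}$ for $\kappa=\infty$.

\begin{lemma}\label{lem:opt}
For $\kappa>0$, all minimizers of $F$ on $\cQ$ have the same relevant coordinates $(Q_s^*)_{s\in\cR}$.
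\begin{enumerate}
\item If $K\le\kappa\le\infty$, then $Q_s^*=1/\kappa$.
\item If $0<\kappa<K$, there is a threshold $\mu>0$ such that
\begin{equation}\label{eq:garrote}
Q_s^*=\frac{(1-\mu/\chi_s)_+}{\sum_{s'\in\cR}(1-\mu/\chi_{s'})_+},\qquad \kappa<\sum_{s\in\cR}(1-\mu/\chi_s)_+<2\kappa .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:tech}. For $\kappa=0$ we set $\mu=\max_s\chi_s$, and we let $Q_s^*=1/2$ on the pair attaining the maximum and $Q_s^*=0$ on the other pairs. Whenever $\kappa<K$, we extend $Q^*$ by zero to the irrelevant tokens and write $\cA=\{s:Q_s^*>0\}$.

\paragraph{The attention reached by gradient flow.}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:data} and \ref{asm:scale},
\[
\limsup_{t\to\infty}\ \max_X\ \max_{s\in\cR}\ \big|q_s(X;p_t)-Q_s^*\big|\longrightarrow0
\]
in probability as $T\to\infty$, where $X$ ranges over the training sequences. In particular, the total share of the irrelevant tokens tends to $(1-K/\kappa)_+$.
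\end{theorem}

Under \eqref{eq:their}, the irrelevant tokens thus receive $1-o(1)$ of the attention in every training sequence, for every source. For $K\le\kappa<\infty$, the shares of the relevant tokens do not depend on how informative they are. Since $c_s(X)\approx T\pi_s$, their scores $p_t^\top E_s^1$ equal $-\log\pi_s+o(1)$ up to a common shift, which is an inverse-frequency weighting. For $\kappa<K$, attention does distinguish between relevant tokens, and it ranks them by the product $\alpha_s\rho_s$. We outline the argument here and give the full proof in Appendix \ref{app:main}.

\begin{proof}[Proof sketch]
Let $Q_s\propto\pi_s\exp(p^\top E_s^1)$. The output is the sum of a bias, common to all sequences, and an asymptotically Gaussian term. When $Q$ gives equal weight to the two tokens of each pair and the bias is zero, the rescaled loss tends to $F(Q)$. Gradient flow on $F$ in softmax coordinates reaches the minimum of $F$ (Lemma \ref{lem:flow}).

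The main difficulty is to show that the true flow follows this limit. Sampling and initialization break the symmetry within pairs. The embeddings have components of order $\eta_0/\sqrt T$ along $v$, so the Lipschitz constant of the gradient is not bounded uniformly in $T$. We show that the unbounded part of the gradient acts through the bias, and that it has a favorable sign up to a vanishing error. This gives a Gr\"onwall estimate whose constants stay bounded however fast $\eta_0$ grows (Lemma \ref{lem:track}). Once the true flow is nearly optimal, the monotonicity of the loss keeps it near $Q^*$ at all later times.
\end{proof}

\paragraph{Max-margin token selection.}
Below the transition, the discarded tokens lose all their attention at a fixed, large $T$. We can also prove that the limiting direction exists, which is a hypothesis in \cite{wu}.

\begin{theorem}\label{thm:margin}
Under Assumptions \ref{asm:data} and \ref{asm:scale}, let $\kappa<K$. With probability tending to one, the following hold as $t\to\infty$.
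\begin{enumerate}
\item $\|p_t\|\to\infty$, and $q_j(X;p_t)\to0$ for every training sequence $X$ and every token $j$ with $\chi_j<\mu$.
\item If $\chi_j<\mu$ for all $j\notin\cA$, then $p_t/\log t\to\hat p$, where
\[
\hat p=\argmin_p\|p\|\quad\text{s.t.}\quad p^\top(E_s^1-E_{s'}^1)=0,\quad p^\top(E_s^1-E_j^1)\ge1,\qquad\forall s,s'\in\cA,\ \forall j\notin\cA .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:margin}. For $\kappa<K$, the max-margin conclusion of \cite{wu} therefore survives, but the selected set is determined by $\chi_s$. Since $\sqrt T|\alpha_s|\to\sqrt{\pi_s\chi_s}$ and $\pi$ is arbitrary, any ranking of the pairs by $|\alpha_s|$ is compatible with a given selection.

\subsection{No step size selects the important tokens for all sources}\label{sec:lower}

We say that selection is \emph{correct} if $Q_s^*>0$ for every relevant token and the limiting share of the irrelevant tokens is zero.

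\begin{corollary}\label{cor:range}
Let $K\ge4$ be even. Selection is correct for every source with $K$ relevant tokens if and only if $K-2\le\kappa\le K$. For $\kappa>K$ it fails for every such source. For $\kappa<K-2$ there is a source on which the pair with the largest $|\alpha_s|$ is discarded.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} and Lemma \ref{lem:opt} settle the case $\kappa\ge K$. If $K-2\le\kappa<K$, then \eqref{eq:garrote} gives $|\cA|>K-2$. As $\cA$ is a union of pairs, $\cA=\cR$.

If $\kappa<K-2$, take $K/2-1$ pairs with distinct values of $\chi$, let $\mu$ be their threshold, and add a pair with $0<\chi_s<\mu$. By \eqref{eq:slack} in the appendix, the previous $Q^*$, extended by zero, still satisfies the optimality conditions. Hence Theorem \ref{thm:margin} shows that the new pair is discarded. Keeping all $\chi_s$ fixed and making the other relevant tokens rare enough gives this pair the largest value of $\pi_s\chi_s$.
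\end{proof}

The ranges for $K$ and $K+4$ are disjoint, so a step size that always works must be tuned to the number of relevant tokens. The next result shows that the failure of an untuned step size can be almost complete, even when the token frequencies are known.

\begin{corollary}\label{cor:lower}
For every $\epsilon\in(0,1)$, there are two sources with the same $\cS$ and $\pi$ such that, for any parameters satisfying Assumption \ref{asm:scale}, one of the following holds with probability tending to one.
\begin{enumerate}
\item On the first source, the irrelevant tokens eventually receive more than $1-\epsilon$ of the attention in every training sequence.
\item On the second source, the attention tends to zero on at least a fraction $1-\epsilon$ of the relevant tokens, namely on those with the largest $|\alpha_s|$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $N$ pairs, with $\epsilon N\ge2/\epsilon+2$, and one further token. Give both tokens of the $k$-th pair the frequency $c\,8^k$, with $c>0$ small, and give the remaining mass to the last token. In the first source only one pair is relevant. If $\kappa>2/\epsilon$, its irrelevant tokens have limiting share $1-2/\kappa>1-\epsilon$.

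In the second source the $k$-th pair has $r_s=\pm4^{-k}$, so $\chi_s=c\,2^{-k}$ and $\sqrt T|\alpha_s|\to c\,2^k$. Suppose that $\kappa\le2/\epsilon$, which is less than $K=2N$. Let $M$ be the number of pairs with $\chi_s\ge\mu$. If $\kappa=0$, then $M=1$. Otherwise \eqref{eq:garrote} gives
\[
2\kappa>2\sum_{k\le M}(1-2^{k-M})>2(M-2).
\]
In both cases $M<\kappa+2\le\epsilon N$, and Theorem \ref{thm:margin} applies to all the pairs with $k>M$.
\end{proof}

Finally, we compute the effect on prediction. Let $\Phi$ be the standard Gaussian distribution function.

\begin{corollary}\label{cor:error}
Under Assumptions \ref{asm:data} and \ref{asm:scale}, let $0<\kappa<\infty$. In the sense of Theorem \ref{thm:main}, the test error tends to
\[
\Phi\bigg(-\frac{\sum_{s\in\cR}Q_s^*\chi_s}{\big(\sum_{s\in\cR}(Q_s^*)^2\chi_s\big)^{1/2}}\bigg).
\]
This equals the limiting Bayes error $\Phi\big(-(\sum_s\chi_s)^{1/2}\big)$ if and only if $Q^*$ is constant on $\cR$.
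\end{corollary}

The proof is in Appendix \ref{app:error}. For $K<\kappa<\infty$, the classifier is asymptotically Bayes optimal even if most of its attention is on irrelevant tokens. Whenever attention gives one relevant token a larger limiting share than another, the classifier is strictly suboptimal.

\section{Conclusions and limitations}

The selection guarantee of \cite{wu} relies on important tokens that never occur with the wrong label. For weakly informative tokens, the first step size sets a budget of about $\eta_0/(4T)$ tokens. Gradient flow fills this budget in order of the $\chi^2$ statistic and assigns any surplus to a sink. The guarantee holds for all sources with $K$ relevant tokens only on a range of step sizes of relative width $2/K$.

Our main theorems are asymptotic in $T$ for a fixed vocabulary, and they use the pairing of positive and negative tokens. We do not know whether the flow reaches a global minimum without this symmetry, and we do not describe how the sink is divided among the irrelevant tokens. Our results concern the two-stage procedure analyzed in \cite{wu}. The experiments in that paper train all embeddings until convergence, which allows the values to be recalibrated, so they do not conflict with our conclusions.

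\appendix
\newpage

\paragraph{Additional notation.}
We write $\sigma(x)=1/(1+e^{-x})$, $m_s=\pi_sr_s$ and $F^*=\min_\cQ F$. For an irrelevant token we set $\bar s=s$. A vector $x\in\R^\cS$ is \emph{symmetric} if $x_{\bar s}=x_s$ for all $s$, in which case it is orthogonal to $m$ and $r$. We put
\[
Q_s(a)=\frac{\pi_se^{a_s}}{\sum_{s'}\pi_{s'}e^{a_{s'}}},\qquad D(Q)=\diag(Q)-QQ^\top,\qquad \dist(Q)=\max_{s\in\cR}|Q_s-Q_s^*|.
\]
A function of $Q$ is also regarded as a function of $a$, so that $\nabla_a=D(Q)\nabla_Q$. Unless stated otherwise, the constants $c,C>0$ do not depend on $T$, and $o(1)$ refers to $T\to\infty$.

\section{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
The function $F$ depends only on the relevant coordinates, which range over $\{Q_s\ge0,\ \sum_{\cR}Q_s\le1\}$. If $\kappa=\infty$, then $F\ge0$, with equality exactly when these coordinates vanish.

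Let $0<\kappa<\infty$. Then $F$ is strictly convex on $\R^\cR$. Put
\[
U=2\kappa\sum_sQ_s(\chi_s+\sqrt{\chi_s}G_s),\qquad I_1=\E\sigma(-U),\qquad I_2=\E\sigma'(U),
\]
and note that $0<I_2<I_1$. Gaussian integration by parts gives
\[
\partial_{Q_s}F=\chi_s(2\kappa I_2Q_s-I_1).
\]
Suppose that $U$ has mean $M$ and variance $V>0$. Its density multiplied by $\sigma(-x)$ is $e^{x(M/V-1/2)}$ times a positive even function. Hence both
\begin{equation}\label{eq:sign}
2I_2-I_1=\E[\sigma(-U)\tanh(U/2)]\qquad\text{and}\qquad-\ip{Q}{\nabla_QF}=\frac{\E[\sigma(-U)U]}{2\kappa}
\end{equation}
have the sign of $2M-V$. When $Q_s=1/\kappa$ for all $s\in\cR$, we have $2M=V$, so $\nabla_QF=0$. This point is the unique minimizer on $\R^\cR$, and it is feasible exactly when $\kappa\ge K$.

Let $\kappa<K$, and let $\nu\ge0$ be the multiplier of the constraint $\sum_\cR Q_s\le1$ at the minimizer. Then $\partial_{Q_s}F\ge-\nu$ on $\cR$, with equality when $Q_s>0$. Since $\partial_{Q_s}F<0$ when $Q_s=0$, the value $\nu=0$ would force $\nabla_QF=0$, which is impossible at a feasible point. Thus $\nu>0$ and $\sum_\cR Q_s^*=1$. With $\mu=\nu/I_1$ we obtain
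\[
Q_s^*=\frac{I_1}{2\kappa I_2}(1-\mu/\chi_s)_+,\qquad\sum_{s\in\cR}(1-\mu/\chi_s)_+=\frac{2\kappa I_2}{I_1}.
\]
Finally, $-\ip{Q^*}{\nabla_QF}=\nu>0$, so \eqref{eq:sign} gives $2I_2>I_1$. Together with $I_2<I_1$, this proves \eqref{eq:garrote}.
\end{proof}

The same computation shows that, for $\kappa<K$,
\begin{equation}\label{eq:slack}
\partial_{Q_j}F(Q^*)-\ip{Q^*}{\nabla_QF(Q^*)}=I_1(\mu-\chi_j)\qquad\text{for all }j\notin\cA .
\end{equation}
For $\kappa=0$ we have $F(Q)=-\ip Q\chi/2$, and \eqref{eq:slack} holds with $I_1=1/2$.

The next lemma is in the spirit of the global convergence results for softmax policy gradient \cite{agarwal}. Its potential comes from the known link between exponential parametrizations and the Burg entropy \cite{amid}.

\begin{lemma}[Convergence of the limiting flow]\label{lem:flow}
Let $\dot{\bar a}=-\nabla_aF(\bar a)$ with $\bar a(0)=0$, and let $\bar Q=Q(\bar a)$. Then $\bar a(t)$ is symmetric for all $t$. As $t\to\infty$, we have $F(\bar Q)\to F^*$ and $\dist(\bar Q)\to0$.
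\end{lemma}

\begin{proof}
The function $F$ is Lipschitz in $Q$. It is smooth in $a$, because the Gaussian variable in \eqref{eq:F} has positive variance. The flow is therefore global and unique. It is symmetric because $F$ and $\pi$ are invariant under $s\mapsto\bar s$, and it preserves $\sum_s\bar a_s=0$. With $Z=\sum_s\pi_se^{\bar a_s}$,
\begin{equation}\label{eq:inv}
\frac{d}{dt}\,\frac{e^{-\bar a_s}}{\pi_s}=\frac{\partial_{Q_s}F-\ip{\bar Q}{\nabla_QF}}{Z}.
\end{equation}
Let $Q^\circ\in\cQ$ minimize $F$, and let $\Psi=\sum_sQ_s^\circ e^{-\bar a_s}/\pi_s\ge0$. By convexity,
\[
\dot\Psi=\frac{\ip{Q^\circ-\bar Q}{\nabla_QF}}Z\le-\frac{F(\bar Q)-F^*}{Z}.
\]
Suppose that the non-increasing function $F(\bar Q)$ does not tend to $F^*$. Then $\int_0^\infty dt/Z<\infty$, and by \eqref{eq:inv} each $\bar a_s$ is bounded below. Their sum is zero, so each is also bounded above. Then $Z$ is bounded, which contradicts the finiteness of the integral.

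Every limit point of $\bar Q$ is thus a symmetric minimizer of $F$. For every $\kappa\in[0,\infty]$, such a point has $\dist=0$.
\end{proof}

\section{Properties after the first gradient step}

Let $\Delta$ be the largest absolute entry of the difference between the Gram matrix of $(E_s^0)_{s\in\cS},p^0,v$ and the identity. Each entry has second moment at most $2/d$, so
\begin{equation}\label{eq:Delta}
\E\Delta^2\le2(|\cS|+2)^2/d.
\end{equation}
The following lemma is a version of \cite[Lemma 4.1]{wu}.

\begin{lemma}\label{lem:step}
We have $E_s^1=E_s^0+A_sv+B_sp^0$ and $p^1=p^0+\sum_sB_sE_s^0$ for some scalars $A_s,B_s$. If $\Delta\le1/4$, then
\[
|B_s|\le2\eta_0\Delta,\qquad\big|v^\top E_s^1-\eta_0\alpha_s/2\big|\le(1+3\eta_0)\Delta .
\]
\end{lemma}

\begin{proof}
Differentiating the loss at initialization gives the two formulas, with
\[
A_s=\eta_0\hE[y\sigma(-yf)q_s],\qquad B_s=\eta_0\hE[y\sigma(-yf)q_s(v^\top E_s^0-f)].
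\]
At initialization, $|f|\le\Delta$, $|\sigma(-yf)-1/2|\le\Delta/4$ and $|q_s-c_s/T|\le e^{2\Delta}-1\le3\Delta$. Hence $|B_s|$ and $|A_s-\eta_0\alpha_s/2|$ are at most $2\eta_0\Delta$. The last bound follows from $|v^\top E_s^0|,|v^\top p^0|\le\Delta$.
\end{proof}

In the rest of this appendix, Assumptions \ref{asm:data} and \ref{asm:scale} hold. Set
\[
\lambda=\frac{\eta_0}{2T}\to2\kappa,\qquad\Gamma=\lambda\sqrt T,\qquad\xi_s(X)=\sqrt T\Big(\frac{c_s(X)}{T\pi_s}-1\Big).
\]
Write $E_s^1=E_s^\perp+\Gamma\hat m_sv$ with $E_s^\perp\perp v$, and let $H$ be the Gram matrix of the vectors $E_s^\perp$. Given $p$, let $u_s=p^\top E_s^\perp$ and $\omega=p^\top v$. The scores $a_s=p^\top E_s^1$ are then
\[
a=u+\omega\Gamma\hat m .
\]
Let $\zeta\sim\mathcal N(r,\Sigma)$, where $\Sigma=\diag(1/\pi)-\mathbf 1\mathbf 1^\top$.

\begin{lemma}\label{lem:good}
For every $\delta>0$ there are $C$ and $\epsilon_T\to0$ such that, for large $T$, the following hold with probability at least $1-\delta$.
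\begin{enumerate}
\item $\|\hat m-m\|\le C/\sqrt T$ and $\|H-I\|\le C/T$. At $p=p^1$, we have $\|u\|+\|a\|+|\omega|\le C/T$.
\item $\|\xi(X)\|\le\epsilon_T\sqrt T$ for every training sequence.
\item Within each class, the empirical law of $y\xi$ is at $2$-Wasserstein distance at most $\epsilon_T$ from the law of $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Delta} and Markov's inequality, we may assume that $(\eta_0+\eta_0^{-1})\Delta\le C/T$. The classes have equal size, so $\sqrt T\alpha_s=\pi_s\hE[y\xi_s]$. This has mean $m_s$ and variance $O(1/n)=O(1/T)$. Lemma \ref{lem:step} gives $|\hat m_s-\sqrt T\alpha_s|\le2\sqrt T(3+\eta_0^{-1})\Delta$, and the bound on $\hat m$ follows from Chebyshev's inequality.

The same lemma shows that $\|E_s^\perp-E_s^0\|$ and $\|p^1-p^0\|$ are $O(1/T)$, which bounds $H-I$ and $u$. It also gives $\omega=O(\Delta+\eta_0\Delta^2)=O(\Delta)$ and $\Gamma\|\hat m\|=O(1+\eta_0)$, which bounds $\omega$ and $a$.

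Item 2 follows from Hoeffding's inequality and a union bound, since $\log n=o(T)$. For item 3, the central limit theorem shows that, given $y$, the vector $y\xi$ converges in law to $\zeta$. Its fourth moments are bounded. By Chebyshev's inequality, the class averages of $\|\xi\|^2$ and of any bounded continuous function of $y\xi$ converge in probability to their Gaussian expectations. Weak convergence together with convergence of second moments is equivalent to $2$-Wasserstein convergence.
\end{proof}

From now on we fix, for each large $T$, an arbitrary outcome in the event of Lemma \ref{lem:good}, and we argue deterministically. As $\delta$ is arbitrary, this yields the probabilistic statements of the theorems.

\paragraph{Decomposition of the loss.}
With $Q=Q(a)$, we have
\begin{equation}\label{eq:q}
q_s(X;p)=Q_s\,\frac{1+\xi_s/\sqrt T}{1+\ip Q\xi/\sqrt T}.
\end{equation}
It follows that $f=\lambda(b+\phi)$, where
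\begin{equation}\label{eq:dec}
\beta=\ip Q{\hat m},\qquad b=\sqrt T\beta,\qquad\phi=\frac{\sum_sQ_s(\hat m_s-\beta)\xi_s}{1+\ip Q\xi/\sqrt T}.
\end{equation}
Let $\psi_\lambda(x)=\lambda^{-1}\log\cosh(\lambda x/2)$, with $\psi_0=0$ and $\psi_\infty(x)=|x|/2$. These functions are even, convex and $\frac12$-Lipschitz, and $h(x)=\psi_{2\kappa}(x)-x/2$. Since $\hE y=0$, the rescaled loss is
\[
J(Q):=\frac{\cL-\log2}\lambda=\hE\big[\psi_\lambda(b+\phi)-y\phi/2\big].
\]
We use these formulas to extend $J$ to a neighborhood of $\cQ$. Then
\begin{equation}\label{eq:grad}
\nabla_QJ=\sqrt T\,g\,\hat m+R,\qquad g=\hE\,\psi_\lambda'(b+\phi),\qquad R=\hE\big[(\psi_\lambda'(b+\phi)-y/2)\nabla_Q\phi\big].
\end{equation}
Define $\theta_s(Q)=Q_s(m_s-\ip Qm)$, $W=\ip{\theta(Q)}\zeta$ and $\tilde F(Q)=\E h(W)$. On $\cQ$ we have $\sum_s\theta_s=0$, so $W$ has variance $\sum_s\theta_s^2/\pi_s$. In particular, $\tilde F$ is smooth near every point of $\cQ$ with $\theta\ne0$. This includes all points with positive entries.

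\begin{lemma}\label{lem:approx}
The following hold uniformly on $\cQ$.
\begin{enumerate}
\item $\tilde F-o(1)\le J\le\tilde F+gb+o(1)$.
\item $gb\ge-C|g|$.
\item $\|R\|\le C$. On each compact subset of $\{\theta\ne0\}$, $\|R-\nabla_Q\tilde F\|\le C\sqrt{|g|}+o(1)$.
\item $\tilde F=F$ where $\ip Qm=0$, and $\nabla_Q\tilde F=\nabla_QF$ at symmetric points with $\theta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:good}(3), a uniformly chosen training example can be coupled with a copy of $\zeta$ that is independent of $y$ and satisfies $\E\|y\xi-\zeta\|^2=o(1)$. By the other two items of that lemma,
\begin{equation}\label{eq:couple}
y\phi=W+o(1),\qquad y\nabla_Q\phi=\nabla_QW+o(1)\qquad\text{in }L^2,\text{ uniformly on }\cQ .
\end{equation}
In particular, $\hE\phi^2$ and $\hE\|\nabla_Q\phi\|^2$ are bounded, and so is $R$.

\emph{Item 1.} Since $\psi_\lambda$ is even and $\frac12$-Lipschitz,
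\begin{equation}\label{eq:Jb}
J=\tfrac12\E\big[\psi_\lambda(W+b)+\psi_\lambda(W-b)-W\big]+o(1).
\end{equation}
By convexity, $J\ge\E[\psi_\lambda(W)-W/2]-o(1)$. This expectation tends to $\tilde F$ by dominated convergence, and it does so uniformly because it is Lipschitz in $Q$ with a constant independent of $\lambda$. The upper bound follows in the same way from $\psi_\lambda(b+\phi)\le\psi_\lambda(\phi)+b\,\psi_\lambda'(b+\phi)$.

\emph{Item 2.} The function $\psi_\lambda'$ is odd, increasing, and concave on $[0,\infty)$. For $b>0$ we claim that
\[
\psi_\lambda'(b+x)\ge(1-2|x|/b)\,\psi_\lambda'(b)\qquad\text{for all }x .
\]
This follows from monotonicity if $x\ge0$ and from concavity if $-b\le x\le0$. If $x<-b$, then $\psi_\lambda'(b+x)\ge-\psi_\lambda'(|x|)\ge-(|x|/b)\psi_\lambda'(b)$, which suffices. Averaging with $x=\phi$ gives $g\ge0$ when $b>2\hE|\phi|$. Similarly, $g\le0$ when $b<-2\hE|\phi|$. In the remaining case, $|b|\le C$.

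\emph{Item 3.} Let $g_0,R_0$ be the quantities in \eqref{eq:grad} with $b$ replaced by $0$. The difference $\psi_\lambda'(b+\phi)-\psi_\lambda'(\phi)$ has the sign of $b$ and absolute value at most $1$. By the Cauchy--Schwarz inequality,
\[
\|R-R_0\|\le C\sqrt{|g-g_0|}.
\]
Take any points $Q^{(T)}\to Q$ with $\theta(Q)\ne0$. At the limit point, $W\ne0$ almost surely. Moreover, $\psi_\lambda'(x_T)\to\psi_{2\kappa}'(x)$ whenever $x_T\to x\ne0$. Hence \eqref{eq:couple} gives
\[
g_0(Q^{(T)})\to\E[y\psi_{2\kappa}'(W)]=0,\qquad R_0(Q^{(T)})\to\E[h'(W)\nabla_QW]=\nabla_Q\tilde F(Q).
\]
As the sequence was arbitrary, the convergence is uniform on compact subsets of $\{\theta\ne0\}$.

\emph{Item 4.} For all $Q\in\R^\cS$,
\begin{align*}
\E W&=\ip Q\chi-\ip Qm\ip Qr,\\
\operatorname{Var}W&=\sum_sQ_s^2\chi_s-2\ip Qm\sum_sQ_s^2r_s+\ip Qm^2\Big(\sum_s\frac{Q_s^2}{\pi_s}-\big(1-\textstyle\sum_sQ_s\big)^2\Big).
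\end{align*}
The first terms are the mean and the variance of the Gaussian variable in \eqref{eq:F}. Each other term contains the factor $\ip Qm$ and a second factor that vanishes at symmetric points.
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:swap}}\label{app:swap}

We may assume that $d>\eta_0^7$. There are at least two keywords, each occurring at least three times, so $|\cS|+2\le n$. By \eqref{eq:Delta}, we have $\Delta\le\eta_0^{-3}$ with probability at least $1-\eta_0^7/d$. Let $\gamma_s=v^\top E_s^1$. Lemma \ref{lem:step} gives $|\gamma_s-\eta_0\alpha_s/2|\le4\eta_0^{-2}$ for all tokens. Here $\alpha_o=0$, and $\alpha_s=(n_s^+-n_s^-)/(nT)$ for a keyword. Define
\[
q_s^*=\frac{\log(n_s^+/n_s^-)-\gamma_o}{\gamma_s-\gamma_o}.
\]
We have $|\log(n_s^+/n_s^-)|\ge1/n$ and $|\eta_0\alpha_s/2|\ge2nT$. The numerator and the denominator therefore equal $\log(n_s^+/n_s^-)$ and $\eta_0\alpha_s/2$ up to relative errors of at most $1/(4\eta_0)$. Thus $q_s^*$ has the form in \eqref{eq:logmean}. The slope of the logarithm between distinct positive integers is at most $\log2$, so $0<q_s^*<1/(2nT)$.

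In a sequence containing $s$, the share of $s$ is $\sigma(z_s)$, where $z_s=p^\top(E_s^1-E_o^1)-\log(T-1)$. The loss is a sum $\sum_s\ell_s(z_s)$ over the keywords, and
\[
\ell_s'(z)=\frac{n_s^++n_s^-}{n}\Big[\sigma\big(\gamma_o+(\gamma_s-\gamma_o)\sigma(z)\big)-\frac{n_s^+}{n_s^++n_s^-}\Big](\gamma_s-\gamma_o)\,\sigma'(z).
\]
This has the sign of $z-z_s^*$, where $z_s^*=\sigma^{-1}(q_s^*)$.

The components of the $E_s^1$ orthogonal to $v$ and $p^0$ are those of the $E_s^0$, so the $E_s^1$ are almost surely linearly independent. Hence some $p^*$ has $z_s=z_s^*$ for all keywords. For any such $p^*$,
\[
\frac{d}{dt}\frac12\|p_t-p^*\|^2=-\sum_s(z_s-z_s^*)\,\ell_s'(z_s)\le0 .
\]
The trajectory is bounded and the right-hand side is integrable, so some limit point of $p_t$ has $z=z^*$. Taking this limit point as $p^*$ shows that $p_t$ converges to it. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

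We rescale time by $\lambda$, so that $\dot p=-\nabla_pJ$. This does not affect any of the claims. In coordinates,
\[
\dot u=-H\nabla_aJ,\qquad\dot\omega=-\Gamma\ip{\hat m}{\nabla_aJ},\qquad\dot J\le-\tfrac12\|\nabla_aJ\|^2 .
\]
By Lemma \ref{lem:good}(1) and $\ip\pi m=0$, we have $|b|\le C$ at time zero. Hence $J\le C$ at all times. Since $\psi_\lambda(x)\ge\max\{0,|x|/2-\lambda^{-1}\log2\}$, we also have $J\ge-C$ and $J\ge|b|/2-C-C/\lambda$. Therefore
\begin{equation}\label{eq:apriori}
\int_0^\infty\|\nabla_aJ\|^2dt\le C,\qquad\sup_{t\ge0}|\beta|\le\frac C{\sqrt T}+\frac C\Gamma .
\end{equation}

\begin{lemma}[Comparison with the limiting flow]\label{lem:track}
For every fixed $t_0\ge1$,
\[
\sup_{t\le t_0}\|a(t)-\bar a(t)\|=o(1),\qquad J(Q(t_0))\le F(\bar Q(t_0-1))+o(1).
\]
\end{lemma}

\begin{proof}
Constants may depend on $t_0$. By passing to subsequences, we may assume that $\Gamma$ is bounded or that $\Gamma\to\infty$. Let $\tau$ be the first time at which $\|a-\bar a\|+\|u-\bar a\|=1$, or $t_0$ if that is earlier. On $[0,\tau]$, the vectors $a,u,\bar a$ lie in a fixed ball, and $|\omega\Gamma|=\|a-u\|/\|\hat m\|\le C$. On this ball the entries of $Q$ are bounded below, so
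\begin{equation}\label{eq:var}
\ip{\hat m}{\nabla_a\beta}=\sum_sQ_s(\hat m_s-\beta)^2\ge c.
\end{equation}
By \eqref{eq:grad}, $\nabla_aJ=\sqrt Tg\nabla_a\beta+D(Q)R$. Put $k(t)=1+\|\nabla_aJ\|$. Then \eqref{eq:var} and \eqref{eq:apriori} give
\begin{equation}\label{eq:g}
\sqrt T|g|\le Ck,\qquad\int_0^\tau k\,dt\le C,\qquad\int_0^\tau\sqrt{|g|}\,dt\le CT^{-1/4}.
\end{equation}
We measure the distance between the two flows by
\[
V=\tfrac12(u-\bar a)^\top H^{-1}(u-\bar a)+\tfrac12\omega^2,
\]
which is $o(1)$ at time zero. Since $\bar a$ is symmetric, $|\beta(\bar a)|\le C/\sqrt T$.

We first show that $V$ controls the scores:
\begin{equation}\label{eq:control}
\|a-\bar a\|^2\le CV+o(1).
\end{equation}
If $\Gamma$ is bounded, this follows from $a=u+\omega\Gamma\hat m$. If $\Gamma\to\infty$, then $\beta(a)=o(1)$ by \eqref{eq:apriori}. Integrating \eqref{eq:var} along the segment from $u$ to $a$ gives
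\[
c|\omega\Gamma|\le|\beta(a)-\beta(u)|\le C\|u-\bar a\|+o(1),
\]
and \eqref{eq:control} follows again.

Next, we differentiate $V$:
\[
\dot V=-\ip{a-\bar a}{\nabla_aJ}+\ip{H^{-1}(u-\bar a)}{\nabla_aF(\bar a)}.
\]
The vector $\nabla_aF(\bar a)$ is symmetric, hence orthogonal to $m$. As $|\omega\Gamma|\le C$, $\hat m\to m$ and $H\to I$, the last term equals $\ip{a-\bar a}{\nabla_aF(\bar a)}+o(1)$. Thus
\[
\dot V=-\sqrt Tg\,\ip{a-\bar a}{\nabla_a\beta(a)}-\ip{a-\bar a}{D(Q)R-\nabla_aF(\bar a)}+o(1).
\]
Taylor's formula gives $\ip{a-\bar a}{\nabla_a\beta(a)}=\beta(a)-\beta(\bar a)+O(\|a-\bar a\|^2)$. By \eqref{eq:g}, the first term of $\dot V$ is then at most $-gb+C|g|+Ck\|a-\bar a\|^2$. For the second term, Lemma \ref{lem:approx}(3,4) and the smoothness of $\tilde F$ give
\[
\|D(Q)R-\nabla_aF(\bar a)\|\le C\|a-\bar a\|+C\sqrt{|g|}+o(1).
\]
Combining these bounds with \eqref{eq:control} and $|g|\le1/2$, we obtain
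\begin{equation}\label{eq:gron}
\dot V+gb\le Ck\,\big(V+o(1)\big)+C\sqrt{|g|}.
\end{equation}
By Lemma \ref{lem:approx}(2), the inequality remains true without the term $gb$ after enlarging $C$. Gr\"onwall's inequality and \eqref{eq:g} now give $\sup_{[0,\tau]}V=o(1)$. By \eqref{eq:control}, we have $\tau=t_0$ for large $T$, and the first claim follows.

Integrating \eqref{eq:gron} over $[t_0-1,t_0]$ gives $\int_{t_0-1}^{t_0}gb\,dt\le o(1)$. Both $J(Q(t))$ and $F(\bar Q(t))$ are non-increasing, so Lemma \ref{lem:approx}(1,4) yields
\[
J(Q(t_0))\le\int_{t_0-1}^{t_0}\big(\tilde F(Q(t))+gb\big)\,dt+o(1)\le F(\bar Q(t_0-1))+o(1).\qedhere
\]
\end{proof}

\begin{lemma}[Loss barrier]\label{lem:barrier}
For every small enough $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $T$, every point of the trajectory with $\dist(Q)=\epsilon$ has $J(Q)\ge F^*+c_\epsilon$.
\end{lemma}

\begin{proof}
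Suppose not. By compactness and Lemma \ref{lem:approx}(1), along a subsequence of $T$ there are points of the trajectories converging to some $Q$ with $\dist(Q)=\epsilon$ and $\tilde F(Q)\le F^*$.

If $\kappa>0$, then $\Gamma\to\infty$, and \eqref{eq:apriori} gives $\ip Qm=0$. Hence $F(Q)=\tilde F(Q)\le F^*$, which contradicts Lemma \ref{lem:opt}.

If $\kappa=0$, let $\{s,\bar s\}$ be the pair that maximizes $\chi$. Put $x=Q_s-Q_{\bar s}$ and $z=1-Q_s-Q_{\bar s}$, so that $0<|x|+z\le4\epsilon$. Then
\[
-2\tilde F(Q)=\ip Q\chi-\ip Qm\ip Qr\le\chi_s-cz-\chi_sx^2+C(|x|+z)z .
\]
For small $\epsilon$ the right-hand side is less than $\chi_s=-2F^*$, which is again a contradiction.
\end{proof}

We now prove the theorem. Fix a small $\epsilon>0$. By Lemma \ref{lem:flow}, there is $t_0$ such that $\dist(\bar Q(t_0))<\epsilon/2$ and $F(\bar Q(t_0-1))<F^*+c_\epsilon/2$. For large $T$, Lemma \ref{lem:track} gives $\dist(Q(t_0))<\epsilon$ and $J(Q(t_0))<F^*+c_\epsilon$. The loss does not increase, so Lemma \ref{lem:barrier} and continuity give $\dist(Q(t))<\epsilon$ for all $t\ge t_0$. Since $\epsilon$ can be arbitrarily small and $t_0$ arbitrarily large,
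\begin{equation}\label{eq:late}
\limsup_{t\to\infty}\dist(Q(t))=o(1),\qquad\lim_{t\to\infty}J(Q(t))\le F^*+o(1).
\end{equation}
By \eqref{eq:q} and Lemma \ref{lem:good}(2), we have $q_s(X;p)=(1+o(1))Q_s$ uniformly over $p$ and the training sequences. This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:margin}}\label{app:margin}

\emph{Item 1.} For fixed $T$, the gradient and the Hessian of $J$ in $a$ are bounded. The function $t\mapsto\|\nabla_aJ\|^2$ is therefore Lipschitz, and by \eqref{eq:apriori} it tends to zero. By \eqref{eq:late}, we can choose $t_1=t_1(T)\ge1$ such that, uniformly over $t\ge t_1$,
\[
Q=Q^*+o(1),\qquad\nabla_aJ=o(1).
\]
The point $Q^*$ is symmetric and has $\theta(Q^*)\ne0$. Fix $s\in\cA$. Since $\partial_{a_s}J=Q_s(\partial_{Q_s}J-\ip Q{\nabla_QJ})$, and likewise for $\bar s$, we have $\partial_{Q_s}J-\partial_{Q_{\bar s}}J=o(1)$. By \eqref{eq:grad}, this means that
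\begin{equation}\label{eq:pair}
\sqrt Tg\,(\hat m_s-\hat m_{\bar s})=R_{\bar s}-R_s+o(1).
\end{equation}
Here $\hat m_s-\hat m_{\bar s}\to2m_s\ne0$ and $R$ is bounded, so $g=O(T^{-1/2})$. Lemma \ref{lem:approx}(3,4) then gives $R=\nabla_QF(Q^*)+o(1)$. The vector $\nabla_QF(Q^*)$ is symmetric, so a second use of \eqref{eq:pair} gives $\sqrt Tg=o(1)$. Thus $\nabla_QJ=\nabla_QF(Q^*)+o(1)$, and \eqref{eq:slack} yields
\begin{equation}\label{eq:push}
\partial_{a_j}J=Q_j\big(I_1(\mu-\chi_j)+o(1)\big)\qquad\text{for all }j\notin\cA\text{ and }t\ge t_1 .
\end{equation}
Now fix a large $T$. If $\chi_j<\mu$, the factor multiplying $Q_j$ stays in a compact subset of $(0,\infty)$. Since $\nabla_aJ\to0$, we get $Q_j\to0$, and hence $q_j(X;p_t)\to0$. This applies to every irrelevant token, so $\|p_t\|\to\infty$.

\emph{Item 2.} We adapt the residual argument of \cite{soudry}. Here $T$ remains fixed, and constants may depend on it. Let $P$ be the orthogonal projection onto the orthogonal complement of $\{E_{s'}^1-E_s^1:s'\in\cA\}$. The shares of the tokens in $\cA$ are bounded below for $t\ge t_1$. Their score differences are therefore bounded, and so is $(I-P)p_t$.

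Put $z=Pp_t$, and $x_j=P(E_s^1-E_j^1)$ for $j\notin\cA$. Since $\sum_{s'}\partial_{a_{s'}}J=0$, we have $\dot z=\sum_{j\notin\cA}(\partial_{a_j}J)\,x_j$. Using \eqref{eq:push} and $Q_j=Q_s(\pi_j/\pi_s)e^{a_j-a_s}$, we can write this as
\[
\dot z=\sum_{j\notin\cA}w_j(t)\,e^{-z^\top x_j}x_j,
\]
where the $w_j(t)$ stay in a compact subset of $(0,\infty)$ for $t\ge t_1$.

The embeddings are linearly independent because $H$ is invertible, so the max-margin problem is feasible. Its optimality conditions give $\hat p=\sum_j\nu_jx_j$ with $\nu_j\ge0$, and $\hat p^\top x_j\ge1$ with equality when $\nu_j>0$. Let $\tilde z=z-\hat p\log t$ and $\tau_j=\tilde z^\top x_j$. Then
\[
\frac d{dt}\frac12\|\tilde z\|^2=\sum_{j\notin\cA}\Big(w_j(t)\,t^{-\hat p^\top x_j}e^{-\tau_j}-\frac{\nu_j}t\Big)\tau_j .
\]
A term with $\nu_j=0$ is at most $C/t$, because $\tau e^{-\tau}\le1$. A term with $\nu_j>0$ equals $t^{-1}(w_je^{-\tau_j}-\nu_j)\tau_j$. It is negative when $\tau_j$ is outside a fixed bounded interval, so it is also at most $C/t$. Hence $\|\tilde z\|=O(\sqrt{\log t})$, and $p_t/\log t\to\hat p$. \qed

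\subsection{Proof of Corollary \ref{cor:error}}\label{app:error}

By \eqref{eq:late}, at all sufficiently late times we have $\dist(Q)=o(1)$ and $J\le F^*+o(1)$. In particular, $\ip Qm=o(1)$. Thus $\theta_s=Q_s^*m_s+o(1)$ on $\cR$ and $\theta_s=o(1)$ elsewhere, so $\tilde F(Q)=F^*+o(1)$. It follows from \eqref{eq:Jb} that
\[
\E\big[\psi_\lambda(W+b)+\psi_\lambda(W-b)-2\psi_\lambda(W)\big]=o(1).
\]
The left-hand side is non-decreasing in $|b|$. For each fixed $b\ne0$ it has a positive limit, because $\psi_{2\kappa}$ is strictly convex. Hence $b=o(1)$.

The decomposition \eqref{eq:dec} also holds for a fresh example, for which $y\xi$ converges in law to $\zeta$. Therefore $yf/\lambda$ converges in law to $\mathcal N\big(\sum_\cR Q_s^*\chi_s,\sum_\cR(Q_s^*)^2\chi_s\big)$, which gives the test error.

The log-likelihood ratio of a sequence is $2\sum_sc_s\artanh(r_s/\sqrt T)$. By the pairing of the tokens, it equals $2\sqrt T\sum_s\pi_s\xi_s\artanh(r_s/\sqrt T)$. After multiplication by $y/2$, it converges in law to $\ip m\zeta\sim\mathcal N(\sum_s\chi_s,\sum_s\chi_s)$, which gives the Bayes error. The last claim is the equality case of the Cauchy--Schwarz inequality. \qed

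\end{document}
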